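\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Approximation Schemes for the Booby Trap Game: One Trap on a Network and Many Traps on a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In the booby trap game, a defender hides $k$ traps on a network, and an attacker picks a connected subset and wins its length if it holds no trap.
For $k=1$, Lidbetter and Lin gave strategies on trees whose guarantees have ratio at most $27/25$.
Rostami then solved the one-trap game on trees and obtained the ratio $(10-\sqrt2)/8\approx 1.073$ on arbitrary networks.
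We show that, for $k=1$ and any fixed $\eps>0$, strategies with ratio at most $1+\eps$ can be computed in polynomial time on every network.
The running time cannot also be polynomial in $1/\eps$ unless $\mathrm{P}=\mathrm{NP}$.
On trees we obtain the ratio $1+\eps$ for every $k$, in time that for fixed $\eps$ is polynomial in $k$ and the size of the tree.
\end{abstract}

\section{Introduction}

A defender conceals $k$ booby traps at points of a network, and an attacker who cannot see them claims a connected part of it.
The attacker is paid the length of that part, unless it holds a trap, in which case he is paid nothing.
One may think of a thief stripping cable from a system of tunnels that has a few hidden alarms.
The more he takes, the more likely he is to lose everything.

This zero-sum game is due to \cite{LL24}.
They solved it for every $k$ on the circle and the line, and for $k=1$ on 2-connected networks and on certain stars.
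For one trap on a tree, they gave a strategy for each player such that the two guarantees have ratio at most $27/25$.
That bound holds on any network with a \emph{centroid}, a point whose removal leaves no component longer than half the network.
Their attacker randomizes over the parts of a single partition, which turns the game into a box game of \cite{LL20}.

The closest work to ours is \cite{R26}, which proves their conjecture that a partition strategy is optimal against one trap on a tree.
For one trap, Rostami also constructs in linear time strategies with ratio $27/26$ on networks with a centroid and $(10-\sqrt2)/8$ on all networks, and he proves that computing the exact value is NP-hard.
He shows that partition strategies can go no further: both ratios are sharp for them, and against two traps they need not be optimal even on a tree.
For background on search games, see \cite{AG03}.

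We let the attacker randomize over overlapping sets, and replace these constants by $1+\eps$ for any $\eps>0$.
We do so for one trap on an arbitrary network, and for an arbitrary number of traps on a tree.
We know of no earlier approximation scheme in either setting.
For fixed $\eps$, both algorithms take time polynomial in $k$ and the size of the network, with a degree independent of $\eps$.
The factors that depend on $\eps$ are very large, so we make no claim of practical speed.

Section~\ref{sec:network} gives the scheme for one trap (Theorem~\ref{thm:network}) and shows that no fully polynomial scheme exists unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
Section~\ref{sec:tree} gives the scheme for many traps on a tree (Theorem~\ref{thm:tree}).
Section~\ref{sec:conclusions} lists open questions.

\section{Booby Trap Game on a Network with One Trap}
\label{sec:network}

A network $Q$ is a finite connected graph whose $n$ arcs are open intervals of positive rational length.
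We write $\la$ for length, and take $\la(Q)=1$ unless stated otherwise.
A subset of $Q$ is connected if any two of its points are joined by a path within it.
As in \cite{LL24}, the game with $k$ traps is denoted by $\Gamma'_k(Q)$.
Extra traps never hurt the defender, so we allow her to use fewer than $k$.

An attacker strategy \emph{guarantees} $L$ if its expected payoff is at least $L$ against every placement of traps.
A defender strategy \emph{guarantees} $U$ if every connected set has expected payoff at most $U$ against it.
Necessarily $L\le U$, and the value of the game lies between them.

In this section $k=1$, so the expected payoff of a set $S$ against a distribution $\mu$ is
\[
\pi(S,\mu)=\la(S)\,(1-\mu(S)).
\]
The usual way to solve a large game approximately is to compute best responses.
Here a best response is a node-weighted Steiner problem on an arbitrary graph, and we do not try to solve it.
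Instead, given $\mu$, we find a set $S^*$ and a \emph{different} distribution $\nu$ such that no set earns much more against $\nu$ than $S^*$ earns against $\mu$.
This turns out to be enough.

Throughout the paper, $r\ge4$ is an integer and $\delta=1/r$.
We use the following standard fact several times.

\begin{lemma}\label{lem:cut}
Let $F$ be a rooted forest with nonnegative vertex weights of total $W$, and let $c>0$.
In polynomial time one can find a set $Z$ of at most $W/c$ vertices such that every component of $F-Z$ has weight at most $c$.
\end{lemma}
\textit{Proof.}
As long as possible, take a lowest vertex whose remaining subtree has weight more than $c$, put it in $Z$, and delete that subtree.
Each step deletes weight more than $c$.
\hfill $\Box$

\subsection{Decomposition of a Network}

Subdivide $Q$ so that it has no loops and every arc has length at most $\delta$.
Call the nodes and open arcs \emph{cells}; there are $m=O(n+r)$ of them.
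Let $G$ be the graph on the cells in which each arc is adjacent to its two endpoints.
We identify a set of cells with its union, which is connected in $Q$ if the set is connected in $G$.
For a set $K$ of vertices of a graph, $\partial K$ denotes the set of vertices outside $K$ with a neighbor in $K$.

A \emph{tree decomposition} of a graph is a tree of vertex sets, called \emph{bags}, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree.
The next lemma divides $G$ into a part with small bags and regions that can be crossed at little risk.
Its proof uses distance layers, in the manner of \cite{B94}.
The idea of collecting small separators into a set of bounded treewidth comes from \cite{MOR13}.

\begin{lemma}\label{lem:decomp}
Let $\mu$ be a positive probability vector on the cells.
In polynomial time one can find a set $C$ of cells and, for each component $K$ of $G-C$, a nonempty connected set $D_K\subseteq K$, together with the decomposition and the pieces below, such that:
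\begin{enumerate}
\item[(a)] $G[C]$ has a tree decomposition with bags of size at most $(2r+1)^r$, in which each $\partial K$ is contained in a bag;
\item[(b)] every cell of $\partial K$ has a neighbor in $D_K$;
\item[(c)] $K\setminus D_K$ is partitioned into connected \emph{pieces}, each adjacent to $D_K$ and of length at most $\delta$;
\item[(d)] $\sum_K\mu(D_K)\le2\delta$.
\end{enumerate}
\end{lemma}
\textit{Proof.}
We proceed in rounds.
At the start of a round we have a set $C$ and a tree decomposition as in (a), with bags of size at most $b$.
Initially $C$ is empty, there is one empty bag, and $b=0$.

Fix a component $K$ of $G-C$ and a spanning tree of $K$.
By Lemma~\ref{lem:cut}, some nonempty set of at most $r$ cells cuts this tree into parts of length at most $\delta$.
Call these cells \emph{terminals}.
For each cell of $\partial K$, make one of its neighbors in $K$ a terminal as well.
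There are at most $b+r$ terminals; let $s$ be one of them.

For $x\in K$, let $d(x)$ be the least $\mu$-weight of a path in $K$ from $s$ to $x$, counting both ends.
Let $D_K$ be the union of one such shortest path to each terminal.
Then (b) holds.
So does (c), with the components of the spanning tree minus $D_K$ as pieces.

To bound $\mu(D_K)$, put
\[
I_x=(d(x)-\mu(x),\,d(x)],\qquad \Lambda(\tau)=\{x\in K:\tau\in I_x\},\qquad q=r(b+r).
\]
Call a real number $\tau$ \emph{thin} if $|\Lambda(\tau)|\le q$, and \emph{thick} otherwise.
Let $C_K$ be the union of $\Lambda(\tau)$ over all thin $\tau$.
Since $\int|\Lambda(\tau)|\,d\tau=\mu(K)$, the thick numbers have measure at most $\mu(K)/q$.
The intervals $I_x$ along a shortest path from $s$ are disjoint, and for $x\notin C_K$ they contain only thick numbers.
Each of our paths therefore has weight at most $\mu(K)/q$ outside $C_K$, and
\[
\mu(D_K)\le\mu(C_K)+(b+r)\frac{\mu(K)}{q}=\mu(C_K)+\delta\mu(K).
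\]
If $\sum_K\mu(C_K)\le\delta$, then (d) holds and we stop, leaving $C$ unchanged.
Otherwise we add all the sets $C_K$ to $C$ and begin a new round.
This raises $\mu(C)$ by more than $\delta$, so it happens at most $r-1$ times.

It remains to extend the tree decomposition when $C$ grows.
Adjacent cells $x,y\in K$ satisfy $d(y)-\mu(y)\le d(x)$.
Hence, for such cells,
\begin{equation}\label{eq:sep}
\text{no $\tau$ has $I_x$ entirely below it and $I_y$ entirely above it.}
\end{equation}
Choose thin numbers $0=\tau_0<\tau_1<\dots<\tau_p=2$, with $p\le|K|+1$, such that the sets $\Lambda(\tau_j)$ cover $C_K$.
Attach the path of bags
\[
B_j=\partial K\cup\Lambda(\tau_{j-1})\cup\Lambda(\tau_j),\qquad j=1,\dots,p,
\]
to an old bag containing $\partial K$.
Each cell of $C_K$ lies in consecutive bags, and every edge from $C_K$ to the old set $C$ lies in a bag.
Two adjacent cells of $C_K$ share a bag, since otherwise some $\tau_j$ would lie between their intervals, contrary to \eqref{eq:sep}.

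Now let $K'$ be a component of $K-C_K$.
For $x\in K'$, the interval $I_x$ lies between two consecutive numbers $\tau_{j-1}$ and $\tau_j$.
By \eqref{eq:sep}, the index $j$ is the same throughout $K'$.
The interval of a neighbor of $K'$ in $C_K$ contains some $\tau_i$, and by \eqref{eq:sep} it is neither entirely below $\tau_{j-1}$ nor entirely above $\tau_j$.
It therefore contains one of these two numbers, so $\partial K'\subseteq B_j$.

The new bags have size at most $b+2q$, which is the next value of $b$.
Each round thus multiplies $b+r$ by $2r+1$, and at the end $b\le r(2r+1)^{r-1}$.
\hfill $\Box$

\subsection{Defender's Smoothed Strategy}

Given $\mu$, apply Lemma~\ref{lem:decomp}.
The \emph{smoothed strategy} $\nu$ gives probability $\mu(x)$ to each cell $x\in C$ and probability $\mu(K)$ to each component $K$ of $G-C$.
Within each of these sets the trap is uniform with respect to length.
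If the set has length zero, then it is a single node and the trap is placed there.

\begin{lemma}\label{lem:oracle}
Let $\mu$ be a positive probability vector on the cells, with smoothed strategy $\nu$.
One can find a connected set of cells $S^*$ such that $\nu$ guarantees $\pi(S^*,\mu)+4\delta$.
The time needed is $2^{2^{O(r\log r)}}$ times a polynomial in the size of $Q$ and $\mu$.
\end{lemma}
\textit{Proof.}
Define a graph $G^*$ whose vertices are the cells of $C$, the sets $D_K$ and the pieces.
It has the edges of $G[C]$, and each $D_K$ is joined to the cells of $\partial K$ and to the pieces of $K$.
The vertices of $G^*$ partition the cells.
By (b) and (c), a connected set in $G^*$ gives a connected set in $G$.

We claim that for each connected $S\subseteq Q$ there is a connected set $S'$ in $G^*$ with
\begin{equation}\label{eq:round}
\pi(S',\mu)\ge\pi(S,\nu)-3\delta.
\end{equation}
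If $S$ contains no node, then $\la(S)\le\delta$ and any $S'$ will do.
Otherwise, the cells contained in $S$ are connected in $G$, and every arc that meets $S$ has an endpoint in $S$.
Let $S_0$ consist of the cells of $C$ contained in $S$, together with $D_K$ for each component $K$ that meets $S$.
Contracting each $K$ to a vertex shows that $S_0$ is connected in $G^*$.

Next we assign fractions $f_i\in[0,1]$ to some further vertices $i$ of $G^*$.
An arc $e\in C$ that meets $S$ without being contained in it gets $\la(S\cap e)/\la(e)$.
If $K$ meets $S$, then each piece of $K$ gets $\la(S\cap K)/\la(K)$.
(A component of length zero has no pieces.)
Each of these vertices is adjacent to $S_0$ and has length at most $\delta$.
Since $\nu$ is uniform on each $e$ and each $K$, property (d) gives
\[
\la(S_0)+\sum_if_i\la(i)\ge\la(S),\qquad
\mu(S_0)+\sum_if_i\mu(i)\le\nu(S)+2\delta.
\]
Now vary the $f_i$ within $[0,1]$ so as to minimize $\sum_if_i\mu(i)$ while keeping $\sum_if_i\la(i)$ fixed.
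At an optimal extreme point, at most one $f_i$ lies strictly between $0$ and $1$.
Let $S'$ consist of $S_0$ and the vertices with $f_i=1$.
Then $S'$ is connected, $\la(S')\ge\la(S)-\delta$ and $\mu(S')\le\nu(S)+2\delta$, which gives \eqref{eq:round}.

It now suffices to maximize $\pi(\cdot,\mu)$ over the connected sets of $G^*$ to within $\delta$.
Add to the decomposition in (a) a bag $\partial K\cup\{D_K\}$ for each $K$, and a bag of size two for each piece.
This is a tree decomposition of $G^*$ with bags of size at most $b^*=(2r+1)^r+1$.
Round the length of each vertex of $G^*$ down to a multiple of $\delta/m$, which shortens any set by at most $\delta$.

For each of the at most $rm+1$ attainable rounded lengths, find a connected set with that rounded length and the least $\mu$-weight.
This is done by the standard dynamic program for connected subgraphs (see \citealp[Chapter~7]{C15}).
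A state records the chosen vertices of the current bag, their partition into components of the partial solution, whether a component has already been completed, and the rounded length so far.
There are $(b^*)^{O(b^*)}(rm+1)$ states per bag.
Take $S^*$ to be the best of the sets found.
\hfill $\Box$

\subsection{Attacker's Averaged Strategy}

We combine Lemma~\ref{lem:oracle} with the multiplicative weights method of \cite{FS99}.
Give every cell weight $1$, and let $T=\lceil r^2\ln m\rceil$.
In step $i=1,\dots,T$, let $\mu_i$ be proportional to the current weights, and let $S_i$ and $\nu_i$ be the set and the strategy supplied by Lemma~\ref{lem:oracle}.
Put $g_i(x)=\la(S_i)$ if $x\notin S_i$ and $g_i(x)=0$ otherwise, and multiply the weight of each cell $x$ by $1-\delta g_i(x)$.
The \emph{averaged strategy} picks one of $S_1,\dots,S_T$ with equal probabilities.

\begin{lemma}\label{lem:additive}
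Let $U=\min_i\pi(S_i,\mu_i)+4\delta$.
One of the strategies $\nu_i$ guarantees $U$ for the defender, and the averaged strategy guarantees $U-6\delta$ for the attacker.
\end{lemma}
\textit{Proof.}
The first claim is Lemma~\ref{lem:oracle} for an index attaining the minimum.
For the second, note that step $i$ multiplies the total weight by $1-\delta\pi(S_i,\mu_i)$.
Compare the final weight of a cell $x$ with the final total, using $e^{-z-z^2}\le1-z\le e^{-z}$ for $0\le z\le1/2$.
This gives
\[
\exp\Big(-\delta\sum_ig_i(x)-\delta^2T\Big)\le m\exp\Big(-\delta\sum_i\pi(S_i,\mu_i)\Big).
\]
Therefore
\[
\frac1T\sum_ig_i(x)\ge\frac1T\sum_i\pi(S_i,\mu_i)-\delta-\frac{\ln m}{\delta T}\ge U-6\delta.
\]
The left side is the payoff of the averaged strategy against a trap anywhere in $x$.
\hfill $\Box$

\subsection{Bounds on the Value of the Game}

An additive error is not enough when the value is small.
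The next lemma shows that this happens only if one node cuts the network into short parts.
The exchange argument follows the one used for balanced bipartitions by \cite{C96}.

\begin{lemma}\label{lem:small}
Let $\delta\le\theta\le1/4$.
Either $Q$ can be partitioned into two connected sets that are both longer than $\theta$, or there is a node whose removal leaves only components of length at most $\theta$.
\end{lemma}
\textit{Proof.}
Suppose there is no such partition.
Let $A$ be maximal among the nonempty connected sets of cells that have length at most $\theta$ and a connected complement.
Such sets exist, for instance a leaf of a spanning tree of $G$.
Let $B$ be the complement of $A$, let $x\in B$ be adjacent to $A$, and let $B'$ be a component of $B-x$.
The complement of $B'$ is connected and strictly contains $A$, so it is longer than $\theta$.
Hence $\la(B')\le\theta$.

Suppose a second cell $y\in B$ is adjacent to $A$.
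Then $B$ is covered by the component of $B-x$ containing $y$ and the component of $B-y$ containing $x$.
This gives $1\le3\theta$, which is false.
So the components of $G-x$ are $A$ and the components of $B-x$, and all have length at most $\theta$.
If $x$ were an arc there would be at most two of them, giving $1\le2\theta+\delta$.
Thus $x$ is a node.
\hfill $\Box$

\begin{theorem}\label{thm:network}
Let $Q$ be any network and let $0<\eps\le1$.
A deterministic algorithm finds, for the game $\Gamma'_1(Q)$, an attacker strategy guaranteeing $L$ and a defender strategy guaranteeing $U$ with
\[
U\le(1+\eps)L.
\]
It runs in time $2^{2^{O(\eps^{-2}\log(2/\eps))}}$ times a fixed polynomial in the size of $Q$.
The attacker's strategy uses $O(\eps^{-4}\log(2n/\eps))$ sets.
\end{theorem}
\textit{Proof.}
Put $\theta=\eps/4$ and $r=\lceil64/\eps^2\rceil$.
Suppose first that, for some node $x$, the longest component $A$ of $Q\setminus\{x\}$ has length $a\le\theta$.
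A trap at $x$ guarantees $a$.
The attacker guarantees $a(1-a)$ by taking $A$ with probability $1-a$ and its complement otherwise, as in \cite{LL24}.
The ratio is $1/(1-a)\le1+\eps$.

If there is no such node, use the strategies of Lemma~\ref{lem:additive}, with $L=U-6\delta$.
By mixing in the same way over the two sets of Lemma~\ref{lem:small}, the attacker could guarantee $\theta(1-\theta)\ge3\eps/16$.
Hence $U\ge3\eps/16$, and $6\delta\le3\eps^2/32\le\eps U/2$.
It follows that $L\ge(1-\eps/2)U\ge U/(1+\eps)$.

The algorithm makes $T$ calls to Lemma~\ref{lem:oracle}, on rational vectors whose size is polynomial in $r$ and the size of $Q$.
\hfill $\Box$

\subsection{Dependence on the Accuracy}

\cite{R26} shows that it is NP-hard to decide whether the value equals $1/4$.
To exclude a running time polynomial in $1/\eps$, we need a reduction with an inverse polynomial gap, and we give one directly.

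\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm approximates the value of $\Gamma'_1(Q)$ within a factor $1+\eps$, for all networks $Q$, in time polynomial in $1/\eps$ and the size of $Q$.
\end{theorem}
\textit{Proof.}
Take a formula in conjunctive normal form with variables $x_1,\dots,x_p$, and add the clauses $x_i\vee\bar x_i$.
Let $c\ge p$ be the resulting number of clauses, and put $W=4c$ and $\gamma=1/(8W^2)$.
We build a network without normalizing its length.

The \emph{main nodes} are $s$, $s'$, $z$, the $2p$ literals and the $c$ clauses.
Arrange the sets $\{s\},\{x_1,\bar x_1\},\dots,\{x_p,\bar x_p\},\{s'\}$ in layers, and join every two nodes in consecutive layers.
Join $z$ to every literal, and join each clause to its literals.
These arcs have equal lengths that sum to $\gamma/4$.
Finally attach pendant arcs of length $1$: one at each clause, $2c$ at each of $s$ and $s'$, and $3c$ at $z$.
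There are $2W$ of them.

Suppose the formula has a satisfying assignment.
Form one connected set from $z$, the true literals and the clauses, and another from $s$, $s'$ and the false literals, each with its joining and pendant arcs.
The sets are disjoint and have length at least $W$, so the attacker can guarantee $W/2$.

Suppose the formula is unsatisfiable.
With probability $1-\gamma$, let the defender trap a main node chosen in proportion to its number of pendant arcs.
With probability $\gamma$, let her choose uniformly among $s$ and the $2p$ literals.
A connected set with no main node has length at most $1$.
Any other connected set $S$ has length at most $w+\gamma/4$, where $w\le 2W$ is the number of pendant arcs attached to the main nodes of $S$.
Let $\sigma$ be the probability that $S$ avoids the trap.
If $w\ne W$, then
\[
w\sigma\le w\Big(1-\frac{w}{2W}\Big)+2\gamma W\le\frac W2-\frac1{4W}\le\frac W2-\frac\gamma2.
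\]

If $w=W$, then the main nodes of $S$ other than literals are either $s$ and $s'$, or $z$ and all the clauses.
In the first case $S$ contains $s$ and a literal from every variable layer.
In the second case $S$ contains a literal of every clause, hence of every variable.
It then contains more than $p$ literals, because the formula is unsatisfiable.
In both cases
\[
w\sigma\le W\Big(1-\frac{1-\gamma}2-\gamma\,\frac{p+1}{2p+1}\Big)=\frac W2-\frac{\gamma W}{4p+2}\le\frac W2-\frac\gamma2.
\]
So the defender guarantees $W/2-\gamma/4$.
An accuracy $\eps$ of order $W^{-3}$ therefore decides satisfiability.
\hfill $\Box$

\section{Booby Trap Game on a Tree with Many Traps}
\label{sec:tree}

Now let $Q$ be a tree and let $k\ge1$ be arbitrary.
We describe a test that takes a target $u>0$ and returns either an attacker strategy guaranteeing $u$ or a defender strategy guaranteeing $(1+7\delta)u$.
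The test solves a game in which the attacker is confined to a short list of sets.
If he cannot exceed the target there, we modify the defender's solution so that it protects every connected set, still with at most $k$ traps.

Until Subsection~\ref{sec:treebounds}, we scale lengths so that $u=1$.
Subdivide the arcs to have length at most $\delta$, and root the tree at a node.
We use the constants
\[
M=r(r+1),\qquad R=200r^2,\qquad b=rMR^3.
\]

\subsection{Heavy and Light Nodes}

Working from the leaves upward, we \emph{mark} some nodes as heavy or light.
For a node $y$, let $P(y)$ be the union of $y$, the open arcs from $y$ to its children, and the sets $P(y')$ for its unmarked children $y'$.
Let $w(y)=\la(P(y))$, and let $t(y)$ be the number of light nodes whose parent lies in $P(y)$.
Leave $y$ unmarked if
\begin{equation}\label{eq:unmarked}
t(y)=0\text{ and }w(y)\le1+\delta,\qquad\text{or}\qquad t(y)=1\text{ and }w(y)\le\delta.
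\end{equation}
Otherwise mark $y$ as \emph{heavy} if $w(y)\ge M(1+t(y))$, and as \emph{light} if not.
The sets $P(y)$ of the marked nodes are connected and pairwise disjoint.

The light nodes form a rooted forest $F$, in which the children of $y$ are the $t(y)$ nodes just counted.
For $A\subseteq F$, write $P(A)=\bigcup_{y\in A}P(y)$ and $w(A)=\la(P(A))$.
If $A$ is connected in $F$, then $P(A)$ is connected in $Q$.
Let $H$ be the set of heavy nodes, and put
\[
N=|F|,\qquad \kappa=k-|H|,\qquad \Phi=\sum_{h\in H}\frac1{w(h)}.
\]
The integer $\kappa$ may be negative.

\subsection{Attacker's Local Strategy}

By Lemma~\ref{lem:cut}, there is a set $Z\subseteq F$ with $|Z|\le N/b$ such that each component of $F-Z$ has at most $b$ nodes.
In the \emph{local game}, the attacker chooses either $P(h)$ for a heavy node $h$, or $P(A)$ for a connected set $A$ of $F-Z$, possibly empty.
The defender chooses a set $X$ of at most $k$ marked nodes.

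\begin{lemma}\label{lem:local}
The local game can be solved in time $2^{O(b)}$ times a polynomial in $k$ and the size of the subdivided tree.
An optimal attacker strategy for it guarantees the same amount in $\Gamma'_k(Q)$.
\end{lemma}
\textit{Proof.}
List the components of $F-Z$ and the single heavy nodes as groups $V_1,\dots,V_p$.
Only traps in these groups matter.
Form a directed graph on the pairs $(i,j)$, $0\le i\le p$, $0\le j\le k$, with an edge from $(i-1,j)$ to $(i,j+|B|)$ for each $B\subseteq V_i$ with $j+|B|\le k$.
Pure defender strategies are paths from $(0,0)$ to layer $p$.
Mixed strategies give unit flows, and every unit flow decomposes into a mixture of polynomially many paths.

The payoff of an attack $A\subseteq V_i$ is $w(A)$ times the flow on those edges into layer $i$ that have $B\cap A=\emptyset$.
There are at most $2^b$ attacks per group.
Minimizing the largest payoff is therefore a linear program of the stated size, and its dual gives an optimal attacker strategy.

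For the last claim, take any $k$ points of $Q$.
Move each point that lies in $P(y)$, with $y$ marked, to $y$, and discard the others.
This changes the payoff of no local attack.
\hfill $\Box$

\bigskip

If the local game has value greater than $1$, the test returns the attacker's optimal strategy.

\subsection{Defender's Thinned Strategy}

Suppose now that the local game has value at most $1$, and let the random set $X$ be optimal for the defender.
Put $Y=(X\cap F)\cup Z$.
A connected set of $F$ either meets $Z$ or gives a local attack, so
\begin{equation}\label{eq:Y}
w(A)\Pr(A\cap Y=\emptyset)\le1\qquad\text{for all connected }A\subseteq F.
\end{equation}
Each heavy node $h$ is outside $X$ with probability at most $1/w(h)$.
Since $|X\cap F|\le\kappa+|H\setminus X|$, writing $z_+=\max\{z,0\}$ we get
\begin{equation}\label{eq:excess}
\E\,(|X\cap F|-\kappa)_+\le\Phi.
\end{equation}

We have to pay for the extra traps on $Z$.
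The first step is to show that they are a small fraction of $Y$ on average.

\begin{lemma}\label{lem:many}
$\E|Y|\ge N/(8r^2)$.
\end{lemma}
\textit{Proof.}
Let $\ell$ be the number of nodes of $F$ with no child.
Each has $w(y)>1+\delta$, so by \eqref{eq:Y} it lies in $Y$ with probability at least $1/(r+1)$.
Hence $\ell\le(r+1)\E|Y|$.

At most $2\ell$ nodes of $F$ have a number of children other than one.
The remaining nodes form at most $2\ell$ downward paths, and each of these nodes has $w(y)>\delta$.
Cut each path into runs of $2r$ nodes, with at most $2r-1$ nodes left over.
A run $A$ has $w(A)>2$, so it meets $Y$ with probability at least $1/2$.
There are thus at most $2\E|Y|$ runs, and
\[
N\le2\ell+2\ell(2r-1)+4r\E|Y|\le4r(r+2)\E|Y|\le8r^2\E|Y|.
\]
This is the required bound.
\hfill $\Box$

\begin{lemma}\label{lem:thin}
From $X$ one can sample in polynomial time a random set $Y'\subseteq F$ such that
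\[
\E\,(|Y'|-\kappa)_+\le(1+\delta)\Phi
\]
and $w(A)\Pr(A\cap Y'=\emptyset)\le1+\delta$ for all connected $A\subseteq F$.
\end{lemma}
\textit{Proof.}
If $|Z|\le\delta\Phi$, then $Y'=Y$ works by \eqref{eq:Y} and \eqref{eq:excess}.
So assume $\Phi<r|Z|$.
Then $Z$ is nonempty, so $N\ge b\ge R$.
By \eqref{eq:excess}, $\E|Y|\le\kappa+\Phi+|Z|$.
Since $b\ge40r^2(r+1)$, Lemma~\ref{lem:many} gives
\[
\kappa\ge\frac N{8r^2}-\frac{(r+1)N}b\ge\frac N{10r^2}=\frac{20N}R.
\]

Use Lemma~\ref{lem:cut} to cut $F$ into components of at most $R$ nodes, and close the cutting set under lowest common ancestors within each tree of $F$.
This at most doubles its size, so the resulting set $Z'$ has $|Z'|\le2N/R$.
A component $K$ of $F-Z'$ has at most one neighbor above it.
It also has at most one below it, since the lowest common ancestor of two such neighbors would lie in $K$.
Thus $|\partial K|\le2$ and $\sum_{y\in K}t(y)\le|K|$.
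As the nodes of $K$ are light,
\begin{equation}\label{eq:K}
w(K)\le2MR.
\end{equation}
Each node of $Z'$ is the lower neighbor of at most one component, so there are at most $2|Z'|+1$ distinct sets $\partial K$.

When $|Y|\le\kappa$, let $Y'=Y$.
When $|Y|>\kappa$, sort the nodes of $Y\setminus Z'$ into classes according to the set $\partial K$ of their component.
Divide each class into triples, with at most two nodes left over.
The number of triples is at least
\[
\frac{|Y|-|Z'|-2(2|Z'|+1)}3\ge\frac{10N/R-2}3\ge\frac{2N}R.
\]
Choose $|Z|$ of the triples uniformly at random, so that each is chosen with probability at most $R/(2b)$.
Form $Y'$ from $Y$ by replacing each chosen triple with its set $\partial K$.
Each replacement saves at least one trap, so $|Y'|\le|Y|-|Z|\le|X\cap F|$.
In either case $(|Y'|-\kappa)_+\le(|X\cap F|-\kappa)_+$, and the first claim follows from \eqref{eq:excess}.

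Suppose a connected set $A$ meets $Y$ but not $Y'$.
Then $A$ contains a removed node of some component $K$ and avoids $\partial K$, so $A\subseteq K$.
For a fixed $A\subseteq K$, the probability that one of its nodes is removed is at most $R\cdot R/(2b)$.
By \eqref{eq:K}, passing from $Y$ to $Y'$ raises the left side of \eqref{eq:Y} by at most $MR^3/b=\delta$.
\hfill $\Box$

\bigskip

If $J=(|Y'|-\kappa)_+$ is positive, the defender can afford $Y'$ only by leaving $J$ heavy nodes untrapped.
To choose them we use the following theorem of \cite{S01}.
Given numbers $p_h\in[0,1]$ with integer sum $J$, one can sample in polynomial time a set of exactly $J$ indices that contains each $h$ with probability $p_h$, and contains any given set $B$ with probability at most $\prod_{h\in B}p_h$.

Put $\rho=J/\Phi$.
(If $H$ is empty, then $J=0$ with probability one, and we put $\rho=0$.)
Lemma~\ref{lem:thin} gives $\E\rho\le1+\delta$, so $\Pr(\rho>r+1)\le\delta$ by Markov's inequality.
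The \emph{thinned strategy} is as follows.
\begin{enumerate}
\item Sample $X$ and $Y'$ afresh until $\rho\le r+1$, and trap the nodes of $Y'$.
\item Choose $J$ heavy nodes by Srinivasan's theorem with $p_h=\rho/w(h)$, and trap all the other heavy nodes.
\end{enumerate}
The second step is well defined, because the $p_h$ sum to $J$ and
\begin{equation}\label{eq:ph}
p_h\le\frac{r+1}{M(1+t(h))}=\frac{\delta}{1+t(h)}.
\end{equation}
The number of traps used is $|Y'|+|H|-J\le k$.

\begin{lemma}\label{lem:defend}
If the local game has value at most $1$, then the thinned strategy guarantees $1+7\delta$ in $\Gamma'_k(Q)$.
\end{lemma}
\textit{Proof.}
The first step conditions on an event of probability at least $1-\delta$.
With $\beta=(1+\delta)/(1-\delta)\le1+3\delta$, the conditioned distribution therefore satisfies
\begin{equation}\label{eq:beta}
\E\rho\le\beta,\qquad w(A)\Pr(A\cap Y'=\emptyset)\le\beta\quad\text{for all connected }A\subseteq F.
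\end{equation}

Let $S\subseteq Q$ be connected.
If $S$ contains no node, then $\la(S)\le\delta$.
Otherwise let $y$ be its highest node.
Then $S$ is covered by the arc above $y$, the set $P(y)$, and the sets $P(y')$ for the marked nodes $y'\in S$.
Let $S_0$ be the part of $S$ not covered by the sets $P(y')$ of its marked nodes.
By \eqref{eq:unmarked}, $\la(S_0)\le1+2\delta$.

Let $h_1,\dots,h_j$ be the heavy nodes of $S$, and let $A_1,\dots,A_c$ be the components in $F$ of its light nodes.
Consider the top node of some $A_i$.
Either it is $y$, or its parent in $Q$ lies in one of $P(h_1),\dots,P(h_j)$, or $y$ is unmarked and that parent lies in $P(y)$.
An unmarked node has $t(y)\le1$, so
\[
c\le\tau,\qquad\text{where }\tau=1+\sum_{i=1}^jt(h_i).
\]

First suppose $j=0$.
If $c=0$, then $S=S_0$ and the payoff is at most $1+2\delta$.
If $c=1$, then $y$ is marked or $t(y)=1$, so $\la(S_0)\le2\delta$ by \eqref{eq:unmarked}.
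By \eqref{eq:beta} the expected payoff is at most $\beta+2\delta\le1+5\delta$.

Now suppose $j\ge1$.
Given $Y'$, the probability that none of $h_1,\dots,h_j$ is trapped is at most $\prod_ip_{h_i}$.
By \eqref{eq:ph}, this product is at most $\delta/\tau$, and it is also at most $\delta^{j-1}\rho/w(h_i)$ for each $i$.
We have
\[
\la(S)\le\la(S_0)+\sum_{i=1}^cw(A_i)+\sum_{i=1}^jw(h_i).
\]
Apply the first bound to the terms $\la(S_0)$ and $w(A_i)$, noting that a successful attack also needs $A_i\cap Y'=\emptyset$.
Apply the second bound to the terms $w(h_i)$.
By \eqref{eq:beta}, the expected payoff is at most
\[
(1+2\delta)\frac\delta\tau+c\,\beta\,\frac\delta\tau+j\delta^{j-1}\beta\le(1+2\delta+\beta)\delta+\beta\le1+7\delta,
\]
where we used $\delta\le1/4$.
\hfill $\Box$

\subsection{Bounds on the Value of the Game}
\label{sec:treebounds}

We return to the scale $\la(Q)=1$ and search over the target $u$.

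\begin{theorem}\label{thm:tree}
Let $Q$ be any tree, let $k\ge1$ and let $0<\eps\le1$.
A deterministic algorithm finds, for the game $\Gamma'_k(Q)$, an attacker strategy guaranteeing $L$ and a defender strategy guaranteeing $U$ with
\[
U\le(1+\eps)L.
\]
It runs in time $2^{O(\eps^{-9})}$ times a fixed polynomial in $k$ and the size of $Q$.
The attacker's strategy is listed explicitly.
The defender's is given as a sampling procedure whose expected running time obeys the same bound.
\end{theorem}
\textit{Proof.}
Put $r=\lceil10/\eps\rceil$, so that $b=O(\eps^{-9})$.
Some arc has length at least $1/n$.
By dividing it into $2k$ equal intervals and picking one uniformly at random, the attacker guarantees $u_0=1/(4kn)$.

Run the test with targets $u_i=(1+\delta)^iu_0$ for $i=1,2,\dots$, and stop at the first $i$ for which it returns a defender strategy.
No payoff exceeds $1$, so this takes $O(r\log(4kn))$ tests.
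Each is run on a subdivided tree with $O(knr)$ nodes.
The attacker guarantees $L=u_{i-1}$, by Lemma~\ref{lem:local} or by the choice of $u_0$.
By Lemma~\ref{lem:defend}, the defender guarantees
\[
U=(1+7\delta)(1+\delta)u_{i-1}\le(1+10\delta)L\le(1+\eps)L.
\]
The time bound follows from Lemmas~\ref{lem:local} and~\ref{lem:thin}, as each sample in the first step of the thinned strategy is accepted with probability at least $1-\delta$.
\hfill $\Box$

\section{Conclusions}
\label{sec:conclusions}

With one trap, the constants $27/25$, $27/26$ and $(10-\sqrt2)/8$ can all be replaced by $1+\eps$ in polynomial time, for any fixed $\eps>0$.
Unless $\mathrm{P}=\mathrm{NP}$, the scheme for general networks cannot be made fully polynomial.
On trees the same accuracy is attainable with any number of traps.

We have not treated several traps on a general network.
Lemma~\ref{lem:decomp} can be applied to the location of a randomly chosen trap, but the dynamic program in Lemma~\ref{lem:oracle} does not account for correlations between traps.
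We also do not know whether Theorem~\ref{thm:tree} has a fully polynomial version, or whether the dependence on $\eps$ in Theorem~\ref{thm:network} can be made singly exponential.

\end{document}
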